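# Tuning group-penalized regression by the exact marginal likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** A group penalty is the negative logarithm of a prior, and the extended regularized information criterion (ERIC) tunes it by approximately integrating that prior over the selected coefficients. We ask what is selected when the prior is integrated exactly, over all coefficients. Consider a linear model with $n$ observations, a Gaussian design, and $s$ true groups among $g$. On the scale of exponents, the resulting group LASSO is selection-consistent precisely when $n^{1/2}<g/s<n^2$ if there are fewer than $n^{1/2}$ true coefficients, and when $n<g/s<n^2$ if there are more. Adding noise variables can therefore remove all false selections. We find the order of the chosen tuning parameter throughout, and prove a fifth-root law with an exact constant for general designs. In orthonormal designs, adaptive weights reverse the picture: consistency is lost once $g/s$ exceeds an explicit multiple of $\log n$. The SCAD and MCP priors are consistent in these designs whenever $g/s\gg\log^3n$.

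**Keywords** empirical Bayes, group selection, marginal likelihood, phase transition, regularization parameter

**MSC(2020)** 62J07, 62C12

## 1 Introduction

The group LASSO [19], the adaptive group LASSO [18], and the group SCAD and MCP (see [4]) select variables in blocks. Each depends on a tuning parameter $\lambda$, and each is a posterior mode under a prior indexed by $\lambda$. Hui et al. [5] used this interpretation to derive ERIC, which retains the prior's contribution at the nonzero coefficients. Zhou et al. [20] derived related criteria. Li et al. [10] carried ERIC over to grouped variables, proposed reading the SCAD penalty as a prior too, and studied selection consistency with diverging numbers and sizes of groups. This suggests a question. *Does the Bayesian model behind ERIC select the true groups if it is used without approximation?* That is, we keep the prior on all groups and maximize the marginal likelihood of $\lambda$.

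This way of choosing $\lambda$ is used in practice (see [8, 11, 14]), but we know of no theory for the support of the resulting posterior mode in growing dimension. Petrone et al. [12] showed that in regular parametric models the maximizer approaches the value that maximizes the prior density at the truth. Rizzelli et al. [13] extended this to degenerate priors and to some models of increasing dimension. Lee and Deb [9] studied estimation of the prior in high-dimensional regression at a low signal-to-noise scaling. For sparse signals, Johnstone and Silverman [7] treated priors with an atom at zero, and Jiang et al. [6] treated Gaussian priors. Castillo et al. [3] showed that the full Laplace posterior contracts poorly at values of $\lambda$ that suit its mode.

We answer the question for the linear model. For the group LASSO, the limit in [12, 13] has the wrong order once $g/s\gg\sqrt n$. Three further regimes appear, and they produce a window of dimensions in which selection is consistent. For the adaptive prior from which ERIC was derived, the exact marginal likelihood selects a positive fraction of all noise groups once $g/s\gg\log n$. The good behavior of ERIC is thus not inherited from the marginal likelihood of $\lambda$.

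Section 2 defines the selector. Section 3 treats fixed designs, and Section 4 gives the phase diagram for Gaussian designs. Section 5 discusses limitations, and Appendix A contains the proofs.

## 2 Group penalties and marginal likelihoods

### 2.1 Estimators and priors

Let $y=X\beta^0+\epsilon$, where $\epsilon\sim N(0,I_n)$ is independent of $X=(X_1,\dots,X_g)$ and each $X_j$ has $d$ columns. Put
$$p=gd,\qquad \alpha_0=\{j:\beta_j^0\ne0\},\qquad s=|\alpha_0|,\qquad p_0=sd,\qquad X_0=X_{\alpha_0}.$$
All of these may depend on $n$. With $\varphi$ the standard normal density, consider
$$\hat\beta_\lambda\in\arg\max_\beta\Big\{\log\varphi(y-X\beta)-\lambda\sqrt d\sum_{j=1}^g\|\tilde\beta_j\|^{-\gamma}\|\beta_j\|\Big\},\tag{2.1}$$
and let $\alpha_\lambda$ be its set of nonzero groups. The case $\gamma=0$ is the group LASSO. The case $\gamma>0$, with $\tilde\beta$ the least squares estimator, is the adaptive group LASSO. The prior $\pi_\lambda$ is the probability density proportional to $\exp(-\text{penalty})$, with the weights held fixed as in [5].

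### 2.2 The marginal likelihood selector

Define
$$m_\lambda(y)=\int\varphi(y-X\beta)\pi_\lambda(\beta)\,d\beta,\qquad L(\lambda)=\log\frac{m_\lambda(y)}{\varphi(\epsilon)}.$$
Let $\hat\lambda$ be any maximizer of $m_\lambda(y)$ on $[0,\infty]$, with the endpoints defined by continuity. We say that selection is *consistent* if $\mathrm P(\alpha_{\hat\lambda}=\alpha_0)\to1$, and that it *fails* if this probability tends to 0.

We use the notation
$$q=\min(n,p),\quad N=\max(n,p),\quad T=\|X^{\mathrm T}X\|_F^2,\quad B=\sqrt d\sum_j\|\beta^0_j\|,\quad \beta_{\min}=\min_{j\in\alpha_0}\frac{\|\beta_j^0\|}{\sqrt d}.$$
Let $z_n$ be the median of the maximum of $g-s$ independent copies of $(\chi_d^2/d)^{1/2}$. When $g/s\to\infty$, we have $z_n\asymp1+\sqrt{(\log g)/d}$, and $z_n\sim\sqrt{2(\log g)/d}$ if also $d=o(\log g)$. We write $x_n\ll y_n$ for $x_n=o(y_n)$. The letters $c$ and $C$ denote positive constants.

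## 3 Selection consistency

### 3.1 Consistency for the group LASSO

Here $\gamma=0$ and $X$ is deterministic. Let $e$ stack the vectors $\beta_j^0/\|\beta_j^0\|$, $j\in\alpha_0$, and put $u=\sqrt d\,X_0(X_0^{\mathrm T}X_0)^{-1}e$.

**Condition 1.** We have $s\ge1$, and $M^{-1}\le\|\beta^0_j\|/\sqrt d\le M$ for all $j\in\alpha_0$ and a constant $M$.

**Condition 2.** (a) $\|X\|^2\le CN$, $\max_j\|X_j\|^2\le Cn$, $\|X\|_F^2\ge cnp$ and $X_0^{\mathrm T}X_0\succeq cnI$. (b) $\max_{j\notin\alpha_0}\|X_j^{\mathrm T}u\|\le(1-c)\sqrt d$.

**Remark 3.1.** Condition 1 is a two-sided form of [10, Condition 4]. Condition 2(b) is the usual irrepresentable condition (see [1]). Together they give
$$B\asymp p_0,\qquad T\asymp qN^2,\qquad \|u\|^2\le Cp_0/n,\qquad u^{\mathrm T}X\beta^0=B,\qquad\max_j\|X_j^{\mathrm T}u\|\le\sqrt d.$$

Define
$$\lambda_*=\Big\{\Big(1+\frac1d\Big)^2\frac TB\Big\}^{1/5}.$$

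**Lemma 3.2.** *Assume Conditions 1–2 and $p_0\sqrt n\ll p\ll n^2/p_0^2$. Then:*

(a) $L(\lambda_*)\ge-\lambda_*B\{5/4+o_p(1)\}$.

(b) *For fixed $0\le x_1<x_2\le\infty$,*
$$\sup_{x_1\le\lambda/\lambda_*\le x_2}L(\lambda)\le-\lambda_*B\{x_1+x_2^{-4}/4+o_p(1)\}.$$

**Theorem 3.3.** *Under the assumptions of Lemma 3.2, $\hat\lambda/\lambda_*\to1$ in probability.*

**Corollary 3.4.** *Under Conditions 1–2, selection is consistent if $p_0\sqrt n\,z_n^5\ll p\ll n^2/p_0^2$.*

**Remark 3.5.** The fifth root balances two costs. Reaching the true groups costs $\lambda B$ in log prior density. The variance that the prior gives to the noise groups costs $(1+1/d)^2T/(4\lambda^4)$. The second cost is absent from any approximation that integrates only over selected groups. It grows with the number of noise groups and pushes $\hat\lambda$ above the noise level.

### 3.2 Consistency for the adaptive group LASSO

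**Condition 3.** We have $X^{\mathrm T}X=nI_p$, $d$ is fixed, and $g/s\to\infty$.

Let $f(\cdot\,;r)$ be the convolution of $N(0,I_d)$ with the density proportional to $e^{-r\|\mu\|}$. For $Z\sim N(0,I_d)$, put
$$J=\sup_{\tau>0}\mathrm E\log\frac{f(Z;\tau\|Z\|^{-\gamma})}{\varphi(Z)}.$$

**Theorem 3.6.** *Assume Conditions 1 and 3, and fix $\gamma>0$. Then $0<J<\infty$. Put $c_*=d(\gamma-1)/(2J)$.*

(a) *If $\gamma>1$ and $\limsup g/(s\log n)<c_*$, selection is consistent.*

(b) *If $\gamma\le1$, or if $\liminf g/(s\log n)>c_*$, then $\mathrm P(|\alpha_{\hat\lambda}\setminus\alpha_0|\ge cg)\to1$ for some $c>0$.*

**Remark 3.7.** The weights give more prior variance to noise groups that happen to look large. At a small value of $\lambda$, this reuse of the data earns $J$ per noise group. For $\gamma>1$ it costs $\frac12d(\gamma-1)\log n$ per true group.

### 3.3 Consistency for concave penalties

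Replace the penalty in (2.1) by $n\sum_j\rho(\|\beta_j\|;\sqrt d\lambda)$. Here $\rho(0;t)=0$, and $\partial_x\rho(x;t)$ equals $\min\{t,(at-x)_+/(a-1)\}$ with $a>2$ for SCAD, or $(t-x/a)_+$ with $a>1$ for MCP. These priors are improper, so we normalize them on $\{\max_j\|\beta_j\|\le R_0\}$ for a fixed $R_0>M\sqrt d$.

**Theorem 3.8.** *Under Conditions 1 and 3, selection by the group SCAD or MCP is consistent if $g/s\gg\log^3n$.*

## 4 Ultra-high dimensional data

We return to the group LASSO and remove the restriction on $p$ in Theorem 3.3.

**Condition 4.** The entries of $X$ are independent $N(0,1)$, and $p_0\log N=o(q)$.

**Theorem 4.1.** *Assume Conditions 1 and 4.*

(a) *Both $\hat\lambda/\lambda_n$ and $\lambda_n/\hat\lambda$ are $O_p(1)$, where*
$$\lambda_n=\max\Big[\min\Big\{\frac q{p_0},\Big(\frac{qN^2}{p_0}\Big)^{1/5}\Big\},\sqrt{\frac p{p_0}}\,\Big].$$

(b) *If $p\gg n^2/p_0$, then $\hat\lambda\|\beta^0\|/\sqrt{p+g}\to1$ in probability.*

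For $p_0\le\sqrt n$ there are four regimes.

| Range of $p$ | Order of $\hat\lambda$ |
|---|---|
| $p\le p_0\sqrt n$ | $p/p_0$ |
| $p_0\sqrt n\le p\le n^2/p_0^2$ | $(npN/p_0)^{1/5}$ |
| $n^2/p_0^2\le p\le n^2/p_0$ | $n/p_0$ |
| $p\ge n^2/p_0$ | $\sqrt{p/p_0}$ |

The first agrees with the value $p/B$ suggested by [12, 13]. In the last, the prior matters only through its variance, as in the normal approximation of van Nee et al. [15].

**Theorem 4.2.** *Assume Conditions 1 and 4, and let $\log p_0/\log n\to\kappa_0\in[0,1)$.*

(a) *Let $\log(g/s)/\log n\to\kappa\in(0,\infty]$ and $\kappa_0\ne1/2$. Put $\underline\kappa=1/2$ if $\kappa_0<1/2$, and $\underline\kappa=1$ otherwise. Selection is consistent if $\underline\kappa<\kappa<2$. With probability tending to one, a noise group is selected if $\kappa<\underline\kappa$, and no group is selected if $\kappa>2$.*

(b) *Let $\kappa_0<1/2$, $d=o(\log n)$ and*
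$$\frac{(1+1/d)^2\,p}{B\sqrt n\,\{2(\log g)/d\}^{5/2}}\to\ell\in(0,\infty).$$
*Selection is consistent if $\ell>1$ and fails if $\ell<1$.*

(c) *Let $p_0\to\infty$ and $(p+g)/(n\beta_{\min}\|\beta^0\|)^2\to\ell\in(0,\infty)$. Selection is consistent if $\ell<1$ and fails if $\ell>1$.*

For the ordinary LASSO with a fixed signal, part (b) places the onset of consistency at $p\sim\frac14\|\beta^0\|_1\sqrt n(\log n)^{5/2}$.

## 5 Discussion

The exact marginal likelihood treats the penalties very differently. It tunes the adaptive group LASSO consistently only when noise groups are few. It tunes the unweighted group LASSO consistently when they are numerous, up to $g/s\approx n^2$. Beyond that point it attributes the signal to many tiny coefficients, and the posterior mode is zero.

Our results are asymptotic and have not been examined by simulation. They assume Gaussian responses, known variance and equal group sizes. Theorems 3.6 and 3.8 also assume an orthonormal design. We leave open the generalized linear models of [10] and joint estimation of the variance, which could change the behavior when $p\gg n$.

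## Appendix A

After Appendix A.1, bounds on random quantities are understood to hold with probability tending to one. We pass to subsequences freely. Except in Appendices A.4 and A.5, the penalty is the group LASSO.

### Appendix A.1 Basic inequalities

Put
$$r=\lambda\sqrt d,\qquad k=\frac{d+1}2,\qquad v=v(\lambda)=\frac{2k}{r^2}=\frac{1+1/d}{\lambda^2}.$$
Let $U_j$ be independent gamma variables with shape and rate $k$. The prior is the mixture $\beta_j\mid U_j\sim N(0,vU_jI_d)$ (see [8]). Write $\mathbf U=\mathrm{diag}(U_jI_d)$, $R_j=X_jX_j^{\mathrm T}$, $R=XX^{\mathrm T}$ and $A=v\sum_jU_jR_j$. Then $m_\lambda$ is the mixture of the laws $N(0,I+A)$. Put $D(\lambda)=\mathrm E_U\det(I+A)^{-1/2}\le1$, and note that
$$\mathrm EU_j^{-d/2}=k^{d/2}\sqrt\pi/\Gamma(k)\le C^d.\tag{A.1}$$

**Lemma A.1.** (a) *We have $m_\lambda(y)\ge e^{-\lambda B}m_\lambda(\epsilon)$, and $m_{\lambda'}\le(\lambda'/\lambda)^pm_\lambda$ for $\lambda'\ge\lambda$.*

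(b) *Let $b\in\mathbb R^n$ satisfy $\max_j\|X_j^{\mathrm T}b\|\le(1-\delta)r$ with $0<\delta<1$. If $G\ge0$ is nonincreasing in each $U_j$, then*
$$\mathrm E_U\{e^{b^{\mathrm T}Ab/2}G(U)\}\le e^{v\|X^{\mathrm T}b\|^2/(2\delta)}\mathrm E_UG(U).$$
*Moreover,*
$$L(\lambda)\le\tfrac12\|\epsilon\|^2-b^{\mathrm T}y+\tfrac12\|b\|^2+\frac v{2\delta}\|X^{\mathrm T}b\|^2+\log D(\lambda).\tag{A.2}$$

(c) *Let $O=(O_1,\dots,O_g)$ have blocks of $d$ columns, and let $\psi$ be concave. Suppose that $OO^{\mathrm T}=I$, or that $OO^{\mathrm T}\preceq I$ and $\psi(0)=0$. Then $\|O_j\|_F^2\le d$ and $\mathrm{tr}\,\psi(O\mathbf UO^{\mathrm T})\ge\sum_j\|O_j\|_F^2\psi(U_j)$.*

(d) *For $0\le\nu\le k$ and $x\ge0$, $\log\mathrm E(1+xU_1)^{-\nu}\le-\nu x(1-2x)$.*

*Proof.* (a) Use $\pi_\lambda(\beta+\beta^0)\ge e^{-\lambda B}\pi_\lambda(\beta)$ and $\pi_{\lambda'}\le(\lambda'/\lambda)^p\pi_\lambda$.

(b) Put $\tau_j=\|X_j^{\mathrm T}b\|^2/r^2$, so that $b^{\mathrm T}Ab/2=k\sum_j\tau_jU_j$. A change of variables turns the left side into $\prod_j(1-\tau_j)^{-k}\,\mathrm EG((U_j/(1-\tau_j))_j)$. Now use monotonicity and $-\log(1-\tau_j)\le\tau_j/\delta$. For (A.2), take $G=\det(I+A)^{-1/2}$ and use $-y^{\mathrm T}(I+A)^{-1}y\le-2b^{\mathrm T}y+b^{\mathrm T}(I+A)b$.

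(c) Let $(h_l)$ be an orthonormal eigenbasis of $O\mathbf UO^{\mathrm T}$. The eigenvalues are $\sum_j\|O_j^{\mathrm T}h_l\|^2U_j$, with weights summing to $\|O^{\mathrm T}h_l\|^2\le1$. Apply Jensen's inequality and sum over $l$. For $\psi=\log$ this is the Ball–Barthe inequality (see [2]).

(d) The derivative in $x$ is $-\nu\mathrm E'\{U_1/(1+xU_1)\}$, where $\mathrm E'$ reweights by $(1+xU_1)^{-\nu}$. Since $\nu\le k$, the reweighted law has an increasing likelihood ratio with respect to the law of $U_1/(1+x)$. The expectation is therefore at least $(1+x)^{-1}-x\mathrm EU_1^2\ge1-3x$. Integrate in $x$. □

### Appendix A.2 Proof of Lemma 3.2

The assumption on $p$ says that $\sqrt N\ll q/p_0$. Since $\lambda_*^5\asymp(q/p_0)N^2$, it follows that
$$N/n\ll\sqrt N\ll\lambda_*\ll q/p_0.\tag{A.3}$$
Put $F=\lambda_*B=v(\lambda_*)^2T$. Then $\log N\ll F\ll q$ and $v(\lambda_*)N\to0$.

*Proof of (a).* Let $\lambda=\lambda_*$. By Lemma A.1(a), it suffices to show that $\log\mathrm E_Ue^{f(A)}\ge-F/4-o_p(F)$, where
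$$f(A)=\tfrac12\epsilon^{\mathrm T}A(I+A)^{-1}\epsilon-\tfrac12\log\det(I+A).$$
The inequalities $x/(1+x)\ge x-x^2$ and $\log(1+x)\le x-x^2/2+x^3/3$ give
$$f(A)\ge\tfrac12(\epsilon^{\mathrm T}A\epsilon-\mathrm{tr}A)+\big(\tfrac14\mathrm{tr}A^2-\tfrac12\epsilon^{\mathrm T}A^2\epsilon\big)-\tfrac16\mathrm{tr}A^3.\tag{A.4}$$
Put $\xi_j=\epsilon^{\mathrm T}R_j\epsilon-\mathrm{tr}R_j$, $T_j=\mathrm{tr}R_j^2\le Cdn^2$ and $T_0=k^{-1}\sum_jT_j\le T$. Define
$$\eta_j=\frac{v\xi_j}{2k}\mathbf 1\{|v\xi_j|\le2k\sqrt{vN}\},\qquad A'=v\sum_j(1+\eta_j)U_jR_j.$$
Then $\max_j|\eta_j|\to0$. Changing the scale of each $U_j$ and applying Jensen's inequality gives
$$\log\mathrm E_Ue^{f(A)}\ge\mathrm E_Uf(A')-k\sum_j\{\eta_j-\log(1+\eta_j)\}.\tag{A.5}$$
We apply (A.4) to $A'$ and treat its three terms in turn.

*Linear term.* Together with the last term of (A.5), it contributes
$$\frac v2\sum_j\xi_j+\Big(\frac12+o(1)\Big)k\sum_j\eta_j^2.\tag{A.6}$$
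The first part is $O_p(\sqrt F)$. We have $\mathrm E\xi_j^2=2T_j$ and $\mathrm E\xi_j^4\le CT_j^2$. By the Gaussian Poincaré inequality,
$$\mathrm{Var}\Big(\frac1k\sum_j\xi_j^2\Big)\le\frac{16\|X\|^2}{k^2}\sum_j\mathrm E\big(\xi_j^2\|X_j^{\mathrm T}\epsilon\|^2\big)\le CN^2T=o(T^2).$$
Truncation removes at most $v\,\mathrm E\xi_j^4/(4k^2N)\le CvNT_j$ from $\mathrm E\xi_j^2$. Hence $k\sum_j\eta_j^2=v^2T_0/2+o_p(F)$, and (A.6) equals $v^2T_0/4+o_p(F)$.

*Quadratic term.* With $\Delta=\sum_j\eta_jR_j$,
$$\mathrm E_UA'^2=v^2\Big\{(R+\Delta)^2+\frac1k\sum_j(1+\eta_j)^2R_j^2\Big\}.$$
Its trace is $v^2(T+T_0)(1+o(1))$, because $\mathrm{tr}R_iR_j\ge0$. Also $\|\Delta\epsilon\|\le\max_j|\eta_j|\,\|X\|\|X^{\mathrm T}\epsilon\|=o_p(\sqrt T)$. The matrix $R^2+k^{-1}\sum_jR_j^2$ has trace $T+T_0$ and norm $O(N^2)=o(T)$, so its quadratic form in $\epsilon$ is $T+T_0+o_p(T)$. The contribution is thus $-v^2(T+T_0)/4+o_p(F)$.

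*Cubic term.* Since $A'\preceq2A$,
$$\mathrm E_U\mathrm{tr}A'^3\le8v^3\Big(\mathrm{tr}R^3+\frac3k\sum_j\mathrm{tr}RR_j^2+\frac2{k^2}\sum_j\mathrm{tr}R_j^3\Big)\le Cv^3NT=o(F).$$
The terms in $T_0$ cancel, which proves (a). □

*Proof of (b).* Fix $\delta\in(0,1)$, and put $\theta=(1-\delta)x_1\lambda_*$ and $t=v(x_2\lambda_*)$. For the values of $\lambda$ considered, $\theta\le(1-\delta)\lambda$ and $t\le v$. Let $Q$ project onto the orthogonal complement of the columns of $X_0$, and set
$$W=QRQ,\qquad\Psi(x)=\exp(\theta u^{\mathrm T}x-tx^{\mathrm T}Wx/2).$$
Since $\Psi(x-X\beta^0)=e^{-\theta B}\Psi(x)$, Gaussian integration gives
$$\mathrm E\{e^{L(\lambda)}\Psi(\epsilon)\}=e^{-\theta B}\int m_\lambda\Psi\le e^{-\theta B}\,\mathrm E_U\big[e^{\theta^2u^{\mathrm T}(I+A)u/2}\det\{I+tW(I+A)\}^{-1/2}\big].$$
Here we used $\{(I+A)^{-1}+tW\}^{-1}\preceq I+A$. The determinant factors as
$$\det(I+tW)\det(I+vH^{1/2}\mathbf UH^{1/2}),\qquad H=X^{\mathrm T}tW(I+tW)^{-1}X.$$
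Apply Lemma A.1(b) with $b=\theta u$. By (A.3), both $\theta^2\|u\|^2$ and $v\theta^2\|X^{\mathrm T}u\|^2\le CNp_0/n$ are $o(F)$. Thus, uniformly in $\lambda$,
$$\log\mathrm E\{e^{L(\lambda)}\Psi(\epsilon)\}\le-\theta B-\tfrac12\log\det(I+tW)+\log\mathrm E_U\det(I+tH^{1/2}\mathbf UH^{1/2})^{-1/2}+o(F).$$

The second term on the right is at most $-\frac t2\mathrm{tr}W+t^2T/4$. The third vanishes if $t=0$. Otherwise put $h=t\|X\|^4\ge\|H\|$, so that $th\to0$. Apply Lemma A.1(c) with $O=(H/h)^{1/2}$ and $\psi(x)=\log(1+thx)$, and then Lemma A.1(d). This bounds the third term by $-\frac t2(1-2th)\mathrm{tr}H$. By eigenvalue interlacing,
$$\mathrm{tr}H\ge\frac{t\,\mathrm{tr}W^2}{1+t\|W\|}\ge\frac{t(T-p_0\|X\|^4)}{1+CtN}=tT(1-o(1)).$$
Consequently,
$$\log\mathrm E\{e^{L(\lambda)}\Psi(\epsilon)\}\le-\theta B-t^2T/4-\tfrac t2\mathrm{tr}W+o(F).$$

On the other hand, $\log\Psi(\epsilon)=-\frac t2\mathrm{tr}W+O_p(\sqrt F)$, and this quantity does not depend on $\lambda$. Cover the part of the interval within $[e^{-2n},e^{2n}]$ by a geometric grid of ratio $e^{1/p}$, starting at its left endpoint. The grid has $e^{o(F)}$ points. Markov's inequality, a union bound and Lemma A.1(a) give $\sup L\le-\theta B-t^2T/4+o_p(F)$ on that part.

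For $\lambda<e^{-2n}$, the bound $\det(I+A)\ge(cnvU_j)^d$ for $j\in\alpha_0$ and (A.1) give $D(\lambda)\le\lambda$. Then (A.2) with $b=0$ gives $L\le-n$. For $\lambda>e^{2n}$, (A.2) with $b=y$ gives $L\le(\|\epsilon\|^2-\|y\|^2)/2+1\le-cn$. Since $F=o(n)$, $t^2T=x_2^{-4}F$ and $\delta$ is arbitrary, (b) follows. □

### Appendix A.3 Proofs of Theorem 3.3 and Corollary 3.4

The function $x+x^{-4}/4$ has its unique minimum $5/4$ at $x=1$. For any $\delta>0$, the set $\{x\ge0:|x-1|\ge\delta\}$ is therefore covered by finitely many intervals with $x_1+x_2^{-4}/4>5/4$. Lemma 3.2 now gives the theorem.

For the corollary, let $\check\beta$ solve (2.1) at $\hat\lambda$ using only the groups in $\alpha_0$. Its optimality equations and (A.3) give $\|\check\beta-\beta^0\|=O_p(\lambda_*\sqrt{p_0}/n)=o_p(1)$. All its groups in $\alpha_0$ are thus nonzero, and their directions $\check e$ satisfy $\sqrt d\|\check e-e\|=o_p(1)$. The residual is
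$$Q\epsilon+\hat\lambda u+\hat\lambda\sqrt d\,X_0(X_0^{\mathrm T}X_0)^{-1}(\check e-e).$$
Uniformly in $j\notin\alpha_0$, its image under $X_j^{\mathrm T}$ has norm at most $O_p(\sqrt{nd}\,z_n)+(1-c+o_p(1))\hat\lambda\sqrt d$. This is below $\hat\lambda\sqrt d$, because $\lambda_*^5\ge cn^2p/p_0\gg(\sqrt n\,z_n)^5$. Hence $\check\beta$ is the unique solution of (2.1). □

### Appendix A.4 Proof of Theorem 3.6

The vectors $Z_j=X_j^{\mathrm T}y/\sqrt n$ are independent $N(\sqrt n\beta_j^0,I_d)$, and the marginal likelihood factorizes over them. Uniformly in $j$,
$$\|Z_j\|\asymp\sqrt n\quad(j\in\alpha_0),\qquad\|Z_j\|<2\sqrt{\log n}\quad(j\notin\alpha_0).\tag{A.7}$$
Suppose that $f$ is the convolution of $N(0,I_d)$ with the law of a spherical vector $\mu$ having covariance $\varsigma I$. Then $f(z)/\varphi(z)=\mathrm E\{\cosh(z^{\mathrm T}\mu)e^{-\|\mu\|^2/2}\}$. Jensen's inequality and $\log\cosh x\ge x^2/2-x^4/12$ give
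$$\log\{f(z)/\varphi(z)\}\ge\tfrac\varsigma2(\|z\|^2-d)-\tfrac1{12}\|z\|^4\mathrm E\|\mu\|^4.\tag{A.8}$$

Put $\tau=\lambda\sqrt d\,n^{(\gamma-1)/2}$ and $r_j=\tau\|Z_j\|^{-\gamma}$. Group $j$ is selected exactly when $\|Z_j\|>r_j$. Up to a term free of $\lambda$, the log marginal likelihood is $\Xi+\Sigma$, where
$$\Xi=\sum_{j\notin\alpha_0}h(Z_j,\tau),\qquad h(z,\tau)=\log\frac{f(z;\tau\|z\|^{-\gamma})}{\varphi(z)},\qquad\Sigma=\sum_{j\in\alpha_0}\log\{n^{d/2}f(Z_j;r_j)\}.$$

*Noise groups.* A convolution is bounded by the supremum of either density, so
$$h(z,\tau)\le\tfrac12\|z\|^2+\min\{0,\,C+d\log\tau-\gamma d\log\|z\|\}.\tag{A.9}$$
Inequality (A.8) applies with $\varsigma=(d+1)\|z\|^{2\gamma}/\tau^2$ and $\mathrm E\|\mu\|^4\le C\varsigma^2$. These bounds give an integrable envelope on each $[\tau_0,\infty]$ with $\tau_0>0$. There $h$ is continuous in $\tau$, with $h(z,\infty)=0$.

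Since $\mathrm E\|Z\|^{2\gamma}(\|Z\|^2-d)=2\gamma\mathrm E\|Z\|^{2\gamma}>0$, (A.8) shows that $\mathrm Eh(Z,\tau)>0$ for large $\tau$. Thus $0<J<\infty$, and by (A.9) it is attained at some $\tau_*\in(0,\infty)$. The uniform law of large numbers, with (A.9) for small $\tau$, gives
$$\sup_\tau\Xi=gJ+o_p(g),\qquad\Xi(\tau_*)=gJ+o_p(g),\qquad\sup_{\tau\ge K}|\Xi|\le g\delta_K+o_p(g),$$
where $\delta_K\to0$ as $K\to\infty$.

*True groups.* Here $r_j\asymp\lambda/\sqrt n$. If $r_j\le1$, the triangle inequality gives $\log f(Z_j;r_j)=d\log r_j-r_j\|Z_j\|+O(1)$. If $r_j>1$, splitting the integral at $\|\mu\|=\|Z_j\|/2$ gives $f(Z_j;r_j)\le e^{-c\sqrt n}$. Therefore, for all $\lambda$,
$$\Sigma\le s\{C+d\log\min(\lambda,1)-c\min(\lambda,\sqrt n)\},$$
and $\Sigma\ge s(d\log\lambda-C\lambda-C)$ when $\lambda=o(\sqrt n)$.

*Part (a).* At $\lambda=1$, $\Xi+\Sigma\ge-o_p(s\log n)$. For small $\delta>0$ and large $K$, the bounds above give $\Xi+\Sigma\le-cs\log n$ whenever $\tau\le n^\delta$ or $\lambda\ge K\log n$. Hence $\hat\tau>n^\delta$ and $\hat\lambda<K\log n$. By (A.7), $\alpha_{\hat\lambda}=\alpha_0$.

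*Part (b).* If $\gamma>1$, the value at $\tau_*$ is at least $gJ-\frac12sd(\gamma-1)\log n-o_p(g)\ge cg$. On $\tau\ge K$ it is at most $g\delta_K+o_p(g)$. If $\gamma\le1$, the corresponding bounds are $gJ-Csn^{(1-\gamma)/2}-o_p(g)$ and $g\delta_K-cKsn^{(1-\gamma)/2}+o_p(g)$. In both cases $\hat\tau\le K$ for a large fixed $K$. Every noise group with $\|Z_j\|^{1+\gamma}>K$ is then selected, and these form a positive fraction. □

### Appendix A.5 Proof of Theorem 3.8

Put $t=\sqrt{nd}\,\lambda$. The penalized likelihood is strictly concave, and group $j$ is selected exactly when $\|Z_j\|>t$. By (A.7), it suffices to prove $t_1<\hat t<n^{1/3}$, where $t_1=2\sqrt{\log n}$.

The prior of $\mu=\sqrt n\beta_j$ is proportional to $e^{-\rho(\|\mu\|;t)}$ on $\|\mu\|\le R_0\sqrt n$. Let $f_t$ be its convolution with $N(0,I_d)$. We maximize $\Xi+\Sigma$, where now
$$\Xi=\sum_{j\notin\alpha_0}\log\frac{f_t(Z_j)}{\varphi(Z_j)},\qquad\Sigma=\sum_{j\in\alpha_0}\log f_t(Z_j)\le0.$$
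Both penalties satisfy $\frac12\min(tx,t^2)\le\rho(x;t)\le\min(tx,at^2)$ and $0\le\partial_t\rho\le(a+1)t$. For $t\ge1$, the prior density is therefore at most
$$Ct^d(e^{-t\|\mu\|/2}+e^{-t^2/2}).\tag{A.10}$$

*A reference value.* Let $t_0=(g/s)^{1/6}$, so that $\log n\ll t_0^2\le n^{1/3}$. By (A.10), $\mathrm E\|\mu\|^4\le Ct_0^{-4}$, and (A.8) gives $\Xi\ge-Cg/t_0^4$. The prior density is at least $cn^{-d/2}e^{-at_0^2}$ on the unit ball around each $Z_j$. Hence, at $t_0$,
$$\Xi+\Sigma\ge-Cst_0^2=-Cg/t_0^4.\tag{A.11}$$

*Large $t$.* Let $t\ge n^{1/3}$. Splitting at $\|\mu\|=\|Z_j\|/2$ and using (A.10) gives $\Sigma\le-csn^{2/3}$. For noise groups, splitting at $\|\mu\|=n^{-1/4}$ gives $f_t(Z_j)/\varphi(Z_j)\le\cosh(n^{-1/4}\|Z_j\|)+n^{-1}$. Thus $\Xi\le C\sqrt n\log n$, and the total is below (A.11).

*Small $t$.* Let $t\le t_1$. Comparing the balls of radii $1/t_1$ and $2/t_1$ shows that $\mathrm P(\|\mu\|\ge1/t_1)\ge c$. Taking $\nu$ to be a small multiple of $t_1^{-2}$, we get
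$$\mathrm E\Big\{\frac{f_t(Z)}{\varphi(Z)}e^{-\nu(\|Z\|^2-d)/2}\Big\}=\frac{e^{\nu d/2}}{(1+\nu)^{d/2}}\,\mathrm E\exp\Big\{-\frac{\nu\|\mu\|^2}{2(1+\nu)}\Big\}\le e^{-c/t_1^4}.$$
Also $\nu\sum_{j\notin\alpha_0}(\|Z_j\|^2-d)=o_p(g/t_1^4)$, and $\Xi$ is $Cgt_1$-Lipschitz on $[0,t_1]$. Since $g/t_1^4\gg\log n$, Markov's inequality on a grid of polynomial size gives $\sup_{t\le t_1}\Xi\le-cg/t_1^4$. This too is below (A.11). □

### Appendix A.6 Proof of Theorem 4.1

Gaussian tail and singular value bounds (see [16]) give Condition 2. Let $\Pi$ project onto the columns of $X$, and put $\sigma^2=1+\|\beta^0\|^2\asymp p_0$. Then
$$\|\Pi\epsilon\|^2\le2q,\qquad\|y\|^2=n\sigma^2(1+o_p(1)),\qquad\max_j\|X_j^{\mathrm T}y\|\le Cn\sqrt d.\tag{A.12}$$
The last bound uses the independence of $X_j$ and $y-X_j\beta^0_j$.

*Step 1: bounds for all $\lambda$.* Put $\omega=N/\lambda^2$ and $\Phi(\lambda)=\frac q2\log(1+\omega)$. We claim that $|\log D+\Phi|\le Cq$. Jensen's inequality gives $D\ge\det(I+vR)^{-1/2}$, which proves one direction.

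For the other, the product of the nonzero eigenvalues of $R$ is distributed as a product of independent variables $\chi^2_{N-i}$, $0\le i<q$. It is at least $(cN)^q$, because $\mathrm E|\log(\chi_m^2/m)|\le Cm^{-1/2}$ and $\prod_i(N-i)\ge(N/e)^q$. Let the rows of $O$ be the corresponding $q$ right singular vectors of $X$. Lemma A.1(c) gives
$$\det(I+A)\ge(cvN)^q\prod_jU_j^{\|O_j\|_F^2}.$$
By (A.1) and Jensen's inequality, $D\le\min\{1,(C/\omega)^{q/2}\}$. This proves the claim.

Apply (A.2) with $b=(I-\Pi)\epsilon+\theta u$ and $0\le\theta\le\lambda/2$. It gives $L\le-\Phi+Cq-\theta B+C\theta^2p_0(1+\omega)/n$. Optimizing over $\theta$, and using Lemma A.1(a) for the lower bound, we obtain for all $\lambda$
$$-\Phi-\lambda B-Cq\le L(\lambda)\le-\Phi-cp_0\min\Big\{\lambda,\frac n{1+\omega}\Big\}+Cq.\tag{A.13}$$

*Step 2: sharper bounds when $p\gg n\log N$.* Put $w=vp=(p+g)/\lambda^2$, $\bar A=A/w=X\mathbf UX^{\mathrm T}/p$ and
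$$\Lambda(w)=\frac12\|\epsilon\|^2-\frac n2\Big\{\log(1+w)+\frac{\sigma^2}{1+w}\Big\}.$$
Given $U$, Bernstein's inequality and a net of the sphere give
$$\|p\bar A-(\mathrm{tr}\mathbf U)I\|\le C\big(\sqrt{n\,\mathrm{tr}\mathbf U^2}+n\max_jU_j\big).$$
As $\max_jU_j=O_p(\log N)$, we get $\|\bar A-I\|\to0$ in probability jointly in $(X,U)$. For each $\delta>0$, the event $\|\bar A-I\|\le\delta$ thus has conditional probability at least $1/2$ given $X$. Restricting the mixture to this event yields
$$L(\lambda_G)\ge\Lambda(\|\beta^0\|^2)-o_p(n),\qquad\text{where }\lambda_G=\sqrt{p+g}/\|\beta^0\|.\tag{A.14}$$

Next we show that, uniformly in $\lambda$,
$$\log D(\lambda)\le-\tfrac n2\log(1+w)+o_p(n).\tag{A.15}$$
Since $1+wx\ge(1+w)x^{w/(1+w)}$, we have $D\le(1+w)^{-n/2}\max\{1,\mathrm E_U(\det\bar A)^{-1/2}\}$. Writing $(\det\bar A)^{-1/2}$ as a Gaussian integral and averaging over $X$ and $U$ gives
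$$\mathrm E(\det\bar A)^{-1/2}=\mathrm EY^{-n/2},\qquad Y=\frac1{p(d+1)}\sum_j\Gamma_j^2.$$
Here the $\Gamma_j$ are independent gamma$(d,1)$ variables, which is the prior law of $r\|\beta_j\|$. By Markov's inequality, it suffices to prove $\mathrm EY^{-n/2}\le e^{o(n)}$.

Cauchy–Schwarz gives $Y\ge(1+1/d)^{-1}(\sum_j\Gamma_j/p)^2$. For $m=n$ and $m=2n$, therefore,
$$\mathrm EY^{-m/2}\le(1+1/d)^{m/2}(1-m/p)^{-m}.$$
This suffices if $d\to\infty$. If $d$ is bounded, then $g\gg n$, and $\mathrm P(Y<1-\delta)\le e^{-c_\delta g}$ by Chernoff's bound, since $\mathrm EY=1$. Cauchy–Schwarz and the case $m=2n$ give $\mathrm EY^{-n/2}\le(1-\delta)^{-n/2}+o(1)$. This proves (A.15).

*Step 3: proof of (a).* If $q/p_0\gg\sqrt N$, apply Theorem 3.3 conditionally on $X$. Otherwise we may assume $q/p_0\le C\sqrt N$. Let $\lambda_0=q/p_0$ if $p\le n^2/p_0$. Let $\lambda_0=\lambda_G$ if $p>n^2/p_0$, in which case $p\gg n\log N$. With $\omega_0=N/\lambda_0^2$, (A.13) and (A.14) give
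$$\lambda_0\asymp\lambda_n\asymp\max\{q/p_0,\sqrt{p/p_0}\},\qquad c\le\omega_0\le Cnp_0/q,\qquad L(\lambda_0)\ge-\Phi(\lambda_0)-Cq.$$
Put $\hat\omega=N/\hat\lambda^2$ and $\varrho=(1+\omega_0)/(1+\hat\omega)$. Since $L(\hat\lambda)\ge L(\lambda_0)$, (A.13) implies
$$\frac{cp_0}q\min\Big\{\hat\lambda,\frac n{1+\hat\omega}\Big\}\le\frac12\log\varrho+C.\tag{A.16}$$
Thus $\varrho\ge c$, which gives $\hat\lambda\ge c\lambda_0$.

Suppose that $\hat\lambda>\lambda_0$. Then $1\le\varrho\le(\hat\lambda/\lambda_0)^2$, and the left side of (A.16) is at least $c\min(\hat\lambda/\lambda_0,\varrho)\ge c\sqrt\varrho$. Hence $\varrho\le C$. By (A.16) again, either $\hat\lambda\le Cq/p_0$ or $1+\hat\omega\ge cnp_0/q$. If $np_0/q\to\infty$, the second alternative gives $\hat\lambda^2\le Cp/p_0$, as required.

In the remaining case $np_0/q$ is bounded. Then $p_0$ is bounded, $p\ge cn^2$ and $\lambda_0\asymp\sqrt p$. For large $K$ and $\lambda\ge K\lambda_0$, (A.12) permits $b=y$ in (A.2). This gives $L(\lambda)\le\Lambda(0)+Cn/K^2+o_p(n)$. Since $\Lambda(\|\beta^0\|^2)\ge\Lambda(0)+cn$, (A.14) excludes these values of $\lambda$.

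*Step 4: proof of (b).* By (a), we may restrict to $w/p_0\in[1/K,K]$. Take $b=y/(1+w)$. By (A.12), $\max_j\|X_j^{\mathrm T}b\|^2/r^2=O(n^2/(pp_0))\to0$, so (A.2) applies with $\delta\to1$. Using $\|X\|^2=p(1+o_p(1))$ and (A.15), we get $L(\lambda)\le\Lambda(w)+o_p(n)$ uniformly. Finally,
$$\Lambda(\|\beta^0\|^2)-\Lambda(w)=\tfrac n2(x-1-\log x),\qquad x=\sigma^2/(1+w).$$
Comparison with (A.14) gives $x\to1$ at the maximizer. As $\|\beta^0\|\ge c$, this proves $\hat\lambda/\lambda_G\to1$. □

### Appendix A.7 Proof of Theorem 4.2

We need the primal–dual argument of Wainwright [17] in a form that is uniform in $\lambda$.

**Lemma A.2.** *Assume Conditions 1 and 4, and fix $\delta\in(0,1)$. Put $\lambda_-=\sqrt n\,z_n$ and $\lambda_+=n\beta_{\min}$. With probability tending to one, the following hold for all $\lambda>0$:*

(a) $\alpha_\lambda=\alpha_0$ *if* $(1+\delta)\lambda_-\le\lambda\le(1-\delta)\lambda_+$;

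(b) $\alpha_\lambda\not\subset\alpha_0$ *if* $\lambda\le(1-\delta)\lambda_-$;

(c) $\alpha_\lambda\ne\alpha_0$ *if* $\lambda\ge(1+\delta)\lambda_+$, *and* $\alpha_\lambda=\emptyset$ *if* $\lambda\ge Cn$.

*Proof.* The last assertion follows from (A.12), so let $\lambda\le n^2$. Let $\Pi_j$ project onto the columns of the groups in $\alpha_0\setminus\{j\}$. Let $\mathcal P_j(x)$ be the residual of the group LASSO fit of $x$ on those groups. By duality, $\mathcal P_j$ is the projection onto
$$\lambda\{b:\|X_l^{\mathrm T}b\|\le\sqrt d\ \text{ for }l\in\alpha_0\setminus\{j\}\}.$$
It is therefore 1-Lipschitz in $x$, and $2\|x\|$-Lipschitz in $\lambda\ge1$. Moreover, $\mathcal P_j(x)=(I-\Pi_j)x+\mathcal P_j(\Pi_jx)$. The last term lies in the range of $\Pi_j$ and has norm at most $C\lambda\sqrt{p_0/n}$.

Put $S_j=X_j^{\mathrm T}\mathcal P_j(y)$. The fit restricted to $\alpha_0$ is unique, and its group $j\in\alpha_0$ vanishes exactly when $\|S_j\|\le r$. This fit is the unique solution of (2.1) if $\max_{j\notin\alpha_0}\|S_j\|<r$. It is not a solution if that maximum exceeds $r$.

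The vector $\zeta_j=\mathcal P_j(\Pi_j(y-X_j\beta_j^0))$ is independent of $X_j$, and
$$\big\|S_j-X_j^{\mathrm T}(I-\Pi_j)(X_j\beta_j^0+\epsilon)-X_j^{\mathrm T}\zeta_j\big\|\le\|\Pi_jX_j\|^2\|\beta_j^0\|.$$
Uniformly in $j$, both $\|\Pi_jX_j\|^2$ and $\|X_j^{\mathrm T}X_j-nI\|$ are $o_p(n)$. A union bound over $j$ and a grid of spacing $n^{-2}$ gives, for $1\le\lambda\le n^2$,
$$\|X_j^{\mathrm T}\zeta_j\|\le C\lambda\sqrt{p_0/n}\sqrt{d\log N}+o(1)=o(r).$$
For $\lambda<1$, we have $\|X_j^{\mathrm T}\zeta_j\|\le\|\Pi_jX_j\|\|\zeta_j\|=o_p(\sqrt n)$.

For $j\notin\alpha_0$, the vectors $X_j^{\mathrm T}Q\epsilon/\|Q\epsilon\|$ are independent $N(0,I_d)$. By Gaussian concentration, their largest norm is $\sqrt d\,z_n(1+o_p(1))$. For $j\in\alpha_0$, $\|X_j^{\mathrm T}(I-\Pi_j)\epsilon\|\le C\sqrt{nd\log N}$. Hence, uniformly in $\lambda$,
$$\max_{j\notin\alpha_0}\frac{\|S_j\|}{\sqrt d}=\lambda_-+o_p(\lambda_-+\lambda),\qquad\min_{j\in\alpha_0}\frac{\|S_j\|}{\sqrt d}=\lambda_++o_p(\lambda_++\lambda).$$
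The three assertions follow. □

*Proof of Theorem 4.2.* (a) If $\kappa>2$, then $\lambda_n\ge\sqrt{g/s}\gg n$, and no group is selected. Now let $\kappa<2$. Then $\lambda_-=n^{1/2+o(1)}$, $\lambda_+\asymp n$ and $\lambda_n=n^{\iota+o(1)}$, where
$$\iota=\max\Big[\min\Big\{\iota_1,\frac{\iota_1+2\max(1,\kappa+\kappa_0)}5\Big\},\frac\kappa2\Big],\qquad\iota_1=\min(\kappa,1-\kappa_0).$$
We have $\iota<1$. The inner minimum exceeds $1/2$ when $\iota_1>1/2$, and is below $1/2$ when $\iota_1<1/2$. Thus $\iota>1/2$ if $\kappa>\underline\kappa$, and $\iota<1/2$ if $\kappa<\underline\kappa$. Apply Theorem 4.1(a) and Lemma A.2.

(b) The assumptions give $\log g\asymp\log n$ and $p_0\sqrt n\ll p\ll n\ll n^2/p_0^2$. Hence $T=n^2p(1+o_p(1))$ and $z_n^2\sim2(\log g)/d$. Theorem 3.3 yields $(\hat\lambda/\lambda_-)^5\to\ell$, and Lemma A.2 applies.

(c) Here $p\asymp n^2p_0\gg n^2/p_0$. Theorem 4.1(b) yields $(\hat\lambda/\lambda_+)^2\to\ell$. Since $\lambda_-\ll\lambda_+$, Lemma A.2 applies again. □
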